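\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bfn}{\mathbf{n}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RT}{\mathrm{RT}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}{Notation}

\title{Sharpness of the Eigenvalue Bound for MSRD Codes\\ of Distance Three with Wide or Binary Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the eigenvalue non-existence results for maximum sum-rank distance (MSRD) codes of minimum distance three can be improved. Suppose that all blocks have $m$ columns, and that $m$ is at least $32$ times the largest number of rows of a block. We prove that an MSRD code of distance three then exists if and only if the Ratio-Type eigenvalue bound does not exclude it. This holds over every finite field and for arbitrary row numbers. Over $\F_2$ we prove the same for equal blocks of any size. In these cases the maximum number of blocks is thus determined exactly, for linear and nonlinear codes alike. The main step is to partition the projective line over $\F_{q^m}$ into scattered linear sets of prescribed ranks. We also give binary spaces with two different column numbers in which the eigenvalue criterion is exact and strictly stronger than the Sphere-Packing criterion.
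\end{abstract}

\section{Introduction}

The words of a \textit{sum-rank-metric code} are tuples of matrices over $\F_q$, called blocks, and the distance between two words is obtained by adding up the ranks of their blockwise differences. Codes that meet the Singleton bound for this metric are called \textit{MSRD}; see~\cite{BGR,MP18}. They extend MDS codes and, as for MDS codes, a basic problem is to find how long they can be.

Abiad, Khramova and Ravagnani~\cite{AKR} bounded the size of a sum-rank-metric code through the spectrum of an associated graph. Their \textit{Ratio-Type} bound excludes an MSRD code, linear or not, whenever it falls below the Singleton bound. Linear and semidefinite programming have since excluded further parameters~\cite{AGKP,AKPZ}, and geometric bounds on the length were obtained in~\cite{AZ}. To know how much room is left for such improvements, one needs constructions.

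Already for minimum distance three, constructions and bounds do not match. An MSRD code of distance three with $t$ blocks of size $n\times m$ satisfies
\begin{equation}\label{eq:intro}
t\le \frac{(q-1)(q^m+1)}{q^n-1};
\end{equation}
see~\cite{BGR,AKR}. Mart\'inez-Pe\~nas~\cite{MP22} constructed codes with $(q-1)\mu$ blocks from any partial spread of $\mu$ subspaces of dimension $n$ in $\F_q^m$, and extended them by two blocks with one row in~\cite{MP23}. His codes meet~\eqref{eq:intro} when $n$ divides $m$. Otherwise partial spreads leave holes that cannot be avoided~\cite{Beu,NS}, and the construction falls short. For $q=2$, Neri, Santonastaso and Zullo~\cite{NSZ} found codes with row numbers $(m-1,m-1,2)$. Codes that are linear over $\F_{q^m}$ correspond to families of pairwise disjoint scattered linear sets on a projective line; see~\cite{NSZ,SS} and~\cite[Proposition~3.8]{AZ}. To our knowledge, it was not known whether~\eqref{eq:intro} is the true bound for general $n$ not dividing $m$, even for large $m$.

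In this paper we consider blocks with $m$ columns and $n_1,\dots,n_t$ rows, with at least three rows in total. We show that if $m\ge32\max_i n_i$, then an MSRD code of distance three exists if and only if
\begin{equation}\label{eq:count}
\sum_{i=1}^t\frac{q^{n_i}-1}{q-1}\le q^m+1
\end{equation}
(Theorem~\ref{thm:main}). There is no assumption on $q$ and no divisibility condition. For $q=2$ and equal blocks, the same holds for all $m\ge n$. Condition~\eqref{eq:count} is precisely what the Ratio-Type bound requires in these spaces, where it agrees with the Sphere-Packing condition. Whenever it holds, our codes attain the Ratio-Type bound. The authors of~\cite{AKR} report that, for equal column numbers, they found no case in which their bound strengthens the criterion of~\cite{BGR}. For distance three and in our range of parameters, no method can do so.

The gain over partial spreads is largest for binary blocks that are nearly square: for $m<2n$ we obtain at least $2^{m-n}$ blocks, where partial spreads give one. As a consequence, for $t$ square binary blocks of any size and distance three, the Ratio-Type bound is within a factor $16t$ of the truth (Corollary~\ref{cor:square}). We also treat binary spaces that contain additional $1\times2$ blocks. There the eigenvalue criterion can be strictly stronger than the Sphere-Packing criterion, and we show that it is exact for a large class of such spaces (Theorem~\ref{thm:mixed}).

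The proof for general $q$ first solves the packing problem with integer coefficients of either sign, and then converts the signed solution into a partition. This strategy comes from design theory; see Wilson~\cite{Wil}, Keevash~\cite{Kee}, and Keevash, Sah and Sawhney~\cite{KSS}. We use none of their theorems. The multiplicative group of the field provides explicit exchanges, which is why a threshold linear in the number of rows suffices.

\paragraph{Outline.} Section~\ref{sec:2} fixes the notation and recalls the bounds. Section~\ref{sec:3} reduces the construction of codes to a packing problem on the projective line, which we study in Section~\ref{sec:4}. In Section~\ref{sec:5} we derive the results on MSRD codes and compare them with earlier constructions.

\section{Sum-Rank-Metric Codes}\label{sec:2}

Let $q$ be a prime power, and let $\bfn=(n_1,\dots,n_t)$ and $\bfm=(m_1,\dots,m_t)$ be tuples of positive integers with $m_1\ge\dots\ge m_t$ and $m_i\ge n_i$ for all $i$.

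\begin{definition}
The \textbf{sum-rank} of an element $X$ of $V=\bigoplus_{i=1}^t\F_q^{n_i\times m_i}$ is $\sum_i\operatorname{rk}(X_i)$, and the \textbf{distance} between $X$ and $Y$ is the sum-rank of $X-Y$. A \textbf{code} is a non-empty subset of $V$. We write $A_q(\bfn,\bfm,3)$ for the largest size of a code whose distinct words are at distance at least $3$. The \textbf{sum-rank-metric graph} has vertex set $V$, and its edges are the pairs at distance $1$.
\end{definition}

\begin{notation}
We put $m=m_1$, $Q=q^m$, $F=\F_Q$ and $[a]=(q^a-1)/(q-1)$. We always assume that $n_1+\dots+n_t\ge3$, and that the blocks with $m$ columns have at least two rows in total.
\end{notation}

\subsection{Overview of Known Bounds}

Under these assumptions the \textbf{Singleton bound}~\cite[Theorem~III.2]{BGR} reads $A_q(\bfn,\bfm,3)\le|V|/Q^2$. An \textbf{MSRD code of distance three} is a code that attains it.

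By~\cite[Propositions~10 and~15]{AKR}, the sum-rank-metric graph is regular of degree $\delta=\sum_j(q^{m_j}-1)[n_j]$, and its eigenvalues are
\begin{equation}\label{eq:evals}
\sum_{j=1}^t\big(q^{m_j}[n_j-i_j]-[n_j]\big),\qquad 0\le i_j\le n_j.
\end{equation}

\begin{theorem}[Ratio-Type bound, $d=3$; see~\cite{ACF,AKR}]\label{thm:RT}
Let $a\le b<\delta$ be real numbers such that no eigenvalue lies strictly between $a$ and $b$. Then
\[
A_q(\bfn,\bfm,3)\le |V|\,\frac{\delta+ab}{(\delta-a)(\delta-b)}.
\]
\end{theorem}

We denote the least value of the right-hand side by $\RT$. It is attained when $a$ is the largest eigenvalue not exceeding $-1$ and $b$ is the next larger one, and this is the bound used in~\cite{AKR}. The choice $a=b=-1$ gives the \textbf{Sphere-Packing bound} $|V|/(\delta+1)$.

\begin{lemma}\label{lem:RT}
Let $\bfm=(m,\dots,m)$ and $S=\sum_i[n_i]$. Then $\RT\le|V|/Q^2$, and the inequality is strict if $S>Q+1$.
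\end{lemma}

\begin{proof}
We have $\delta=(Q-1)S$, and by~\eqref{eq:evals} every eigenvalue is congruent to $-S$ modulo $Q$. The choice $a=-S$, $b=Q-S$ gives $\delta+ab=S(S-1)$ and $(\delta-a)(\delta-b)=Q^2S(S-1)$. If $S>Q+1$, then $\delta+1>Q^2$, and we take $a=b=-1$ instead.
\end{proof}

\section{Linear Sets on the Projective Line}\label{sec:3}

Dimensions are taken over $\F_q$ unless stated otherwise. Two subspaces are called \textbf{disjoint} if they meet only in $0$, and subspaces \textbf{partition} a set if their nonzero vectors partition its nonzero elements.

We identify the projective line over $F$ with $\PP=F\cup\{\infty\}$, so that the $F$-span of $(x,y)\in F^2$ is the point $y/x$. The group $\mathrm{PGL}_2(F)$ of projectivities acts $3$-transitively on $\PP$.

\begin{definition}
A \textbf{tile of rank $a$} is a scattered linear set of rank $a$ in $\PP$, that is, a set of exactly $[a]$ points of the form $\{y/x:(x,y)\in W\setminus\{0\}\}$, where $W\subseteq F^2$ is an $a$-dimensional $\F_q$-subspace. For $c\in F^*$ and an $a$-dimensional subspace $U\subseteq F$, the choice $W=\{(u,cu^q):u\in U\}$ gives the tile
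\[
cU^{q-1}=\{cu^{q-1}:u\in U\setminus\{0\}\}.
\]
Tiles of this form are called \textbf{standard}.
\end{definition}

Projectivities map tiles to tiles, and multiplication by an element of $F^*$ maps standard tiles to standard tiles. The case $v=0$ of the next lemma is the known correspondence mentioned in the introduction.

\begin{lemma}\label{lem:code}
Suppose that the first $u$ blocks have $m$ columns, and that the other $v=t-u$ blocks have size $1\times\ell$. Let $\PP$ contain pairwise disjoint tiles of ranks $n_1,\dots,n_u$, and let $\Lambda\subseteq F^2$ be the union of the one-dimensional $F$-subspaces that correspond to the uncovered points. If $\Lambda$ contains $v$ pairwise disjoint subspaces of dimension $\ell$, then an $\F_q$-linear MSRD code of distance three exists. If $v=0$, it can be taken $F$-linear.
\end{lemma}

\begin{proof}
For $i\le u$ identify $\F_q^{n_i\times m}$ with $F^{n_i}$, row by row. The matrices of rank one become the vectors $\alpha w$ with $\alpha\in F^*$ and $w\in\F_q^{n_i}\setminus\{0\}$. Let $H_i$ be a $2\times n_i$ matrix whose columns are a basis of a subspace defining the $i$-th tile. Map the $i$-th block to $F^2$ by $H_i$, and map the last $v$ blocks isomorphically onto the given subspaces of $\Lambda$. Let $H:V\to F^2$ be the sum of these maps.

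The vector $\alpha H_iw$ is nonzero and represents a point of the $i$-th tile. This point determines $i$, and it determines $w$ up to a factor in $\F_q^*$, so the vector determines $\alpha w$. Hence the elements of sum-rank one have distinct nonzero images under $H$. Thus $\ker H$ has no word of sum-rank one or two, and it has at least $|V|/Q^2$ elements.
\end{proof}

We also need a classical construction of partial spreads; see~\cite{Beu}.

\begin{lemma}\label{lem:lift}
Let $Z$ be a subspace of a finite $\F_q$-space $W$, and let $1\le a\le\dim Z$.
\begin{enumerate}[(i)]
\item If $W=Z\oplus U$ with $\dim U=a$, then $W\setminus Z$ is partitioned by $|Z|$ subspaces of dimension $a$, one of which is $U$.
\item If $a$ divides $\dim W-\dim Z$, then $W\setminus Z$ is partitioned by subspaces of dimension $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), identify $Z$ with a field, choose a linear injection $\iota:U\to Z$, and take the subspaces $\{u+\mu\iota(u):u\in U\}$ for $\mu\in Z$. For (ii), regard $W/Z$ as a vector space over $\F_{q^a}$, and apply (i) to the preimage of each one-dimensional $\F_{q^a}$-subspace.
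\end{proof}

\section{New Packings of the Projective Line}\label{sec:4}

\subsection{The case $m\ge32\max_i n_i$}

\begin{theorem}\label{thm:tiling}
Let $n_1,\dots,n_t$ be positive integers, let $n=\max_in_i$, and let $m\ge32n$. If $\sum_i[n_i]\le Q+1$, then $\PP$ contains pairwise disjoint tiles of ranks $n_1,\dots,n_t$.
\end{theorem}

The case $n=1$ is trivial, so let $n\ge2$. By adding tiles of rank one we may assume that $\sum_i[n_i]=Q+1$. We fix the following data for the whole subsection.

\begin{notation}
Put $R=q^n$, so that $2n\le R$, $2q\le R$, $[n]<R$ and $Q\ge R^{32}$. Let $t_a$ be the number of indices $i$ with $n_i=a$. Choose $r\le n$ with $t_r[r]\ge(Q+1)/n$, and put $k=[r]$.

Choose $z$ with $n\le z<n+2r$ and $z\equiv m\pmod{2r}$, and fix a $z$-dimensional subspace $Z\subseteq F$. Put $h=(m-z)/2$ and $M=q^h$. Then $q^{z+1}\le R^3$ and $M^2\ge R^{29}$. Since $r$ divides $h$, the field $K=\F_M$ contains $E=\F_{q^r}$.

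Let $D$ be a set of representatives for the $q-1$ cosets of $(F^*)^{q-1}$ in $F^*$. Every $x\in F^*$ can be written as $x=cw^{q-1}$, where $c\in D$ is unique and $w$ is unique up to a factor in $\F_q^*$. We fix one such $w$ for each $x$ and call it $w_x$. The \textbf{exceptional set} is
\[
\Omega=\{0,\infty\}\cup\bigcup_{c\in D}cZ^{q-1},\qquad|\Omega|=q^z+1\le R^3.
\]
\end{notation}

\begin{definition}
Two points $x,x'\notin\Omega$ are \textbf{parallel} if they have the same $c\in D$ and $w_x-\alpha w_{x'}\in Z$ for some $\alpha\in\F_q^*$. This is an equivalence relation whose classes have $q^z$ elements. A subset of $\PP$ is \textbf{sparse} if it avoids $\Omega$ and contains no two distinct parallel points.
\end{definition}

Standard tiles can partition $\PP\setminus\Omega$, but the set $\Omega$ has to be dealt with by other tiles. We will cover it by random tiles, which also cover a small sparse set $Y$ outside $\Omega$. Lemma~\ref{lem:complete} completes the partition if the set to be left out is sparse and is itself a disjoint union of standard tiles. Lemmas~\ref{lem:relation} and~\ref{lem:absorb} enlarge $Y$ to such a set.

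\begin{lemma}\label{lem:complete}
Let $X$ be a sparse set with $|X|\le R^{13}$ that is a disjoint union of standard tiles of rank $r$. For $a\in\{1,\dots,n\}\setminus\{r\}$, let $s_a\ge0$ be integers with $kq^zs_a\le t_a$. Then $\PP\setminus(\Omega\cup X)$ has a partition into tiles, of which exactly $kq^zs_a$ have rank $a$ for each such $a$, and all others have rank $r$.
\end{lemma}

\begin{proof}
Call a one-dimensional $E$-subspace of $K^2$ an \emph{$E$-line}. Call a family of $\F_q$-subspaces of $K^2$ \emph{separated} if every $E$-line meets at most one member nontrivially, and meets it in dimension one. For a separated family, the subspaces $eU$, where $U$ is a member and $e\in E^*/\F_q^*$, are pairwise disjoint. Together with the $E$-lines that are disjoint from all members, they partition $K^2$. We build one separated family for each $c\in D$, each in its own copy of $K^2$.

\emph{The tiles of $X$.} Choose uniformly at random a linear surjection $\pi:F\to K^2$ with kernel $Z$. If $x,x'\in X$ are distinct and have the same $c$, then $w_x$ and $w_{x'}$ are independent modulo $Z$. Their images lie on a common $E$-line with probability $(q^r-q)/(M^2-q)\le R^{-28}$. There are at most $R^{26}$ pairs, so we can fix $\pi$ for which this never happens. Write the tiles of $X$ as $cU^{q-1}$ with $c\in D$. For each $c$, the corresponding subspaces $\pi(U)$ have dimension $r$ and form a separated family.

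\emph{The other ranks.} Let $\gamma$ run through representatives for the $(M-1)/k$ cosets of $(E^*)^{q-1}$ in $K^*$. The $h$-dimensional subspaces $W_\gamma=\{(x,\gamma x^q):x\in K\}$ form a separated family. Indeed, if $e(x,\gamma x^q)\in W_{\gamma'}$ with $e\in E^*$ and $x\ne0$, then $\gamma=\gamma'e^{q-1}$, so $\gamma=\gamma'$ and $e\in\F_q$. Over all $c\in D$ we have $(q-1)(M-1)/k$ such subspaces.

Let $a\le n$. By Lemma~\ref{lem:lift}(ii), applied with a subspace of dimension between $a$ and $2a-1$, each $W_\gamma$ contains at least $([h]-R^2)/[a]$ pairwise disjoint subspaces of dimension $a$. We reserve $\lceil(s_a+|X|)[a]/([h]-R^2)\rceil$ of the spaces $W_\gamma$ for each $a\ne r$. To check that there are enough, note that
\[
[h]-R^2\ge\frac{M-R^3}{q-1},\qquad k\sum_{a\ne r}s_a[a]\le\Big(1-\frac1n\Big)\frac{Q+1}{q^z}\le\Big(1-\frac1n\Big)(M^2+1).
\]
The number of reserved spaces, multiplied by $k/(q-1)$, is therefore at most
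\[
nk+\frac{(1-1/n)(M^2+1)+nkR|X|}{M-R^3}\le nk+\frac{M^2-M^2/n+R^{16}}{M-R^3}\le nk+M-R^3\le M-1.
\]
In the middle step we used $M^2/n\ge2R^3M+R^{16}$, which holds since $M\ge R^{14}$.

We now have at least $s_a+|X|$ candidate subspaces of each dimension $a\ne r$, and the candidates in each copy of $K^2$ are separated. Each $x\in X$ determines one $E$-line $E\pi(w_x)$ in one copy, and this line meets at most one candidate nontrivially. We discard those candidates and keep exactly $s_a$ of each dimension $a$. Together with the subspaces $\pi(U)$, the kept candidates form a separated family in each copy.

\emph{Lifting.} These families give a partition of each copy of $K^2$. In total the partitions have $ks_a$ members of dimension $a\ne r$. All other members have dimension $r$, and the subspaces $\pi(U)$ are among them. For each member $W$, Lemma~\ref{lem:lift}(i) partitions $\pi^{-1}(W)\setminus Z$ into $q^z$ subspaces of dimension $\dim W$. When $W=\pi(U)$, we let $U$ be one of them. For each $c$ this partitions $F\setminus Z$. Applying $w\mapsto cw^{q-1}$, we obtain a partition of $\PP\setminus\Omega$ into standard tiles that includes the tiles of $X$. Removing these proves the lemma.
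\end{proof}

Let $\mF$ be the set of the $k$ monic polynomials over $\F_q$ of degree less than $r$, and put $\mF^*=\mF\setminus\{1\}$. If $\beta\in F$ is not a root of any member of $\mF$, then $1,\beta,\dots,\beta^{r-1}$ are independent, and
\[
T(\beta)=\{f(\beta)^{q-1}:f\in\mF\}
\]
is a standard tile of rank $r$ that contains $1$. We write $\one_P$ for the indicator function of a set $P$, and $\one_x$ for that of a point $x$. The \textbf{length} of an integer combination of such functions is the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:relation}
Let $Y\subseteq\PP\setminus\Omega$ satisfy $k\mid|Y|$ and $|Y|\le R^6/2$. There are disjoint index sets $I,J$ with $|I|+|J|\le12qk^2|Y|$, and tiles $P_\ell$ ($\ell\in I\cup J$) of rank $r$, not necessarily distinct, such that
\begin{equation}\label{eq:relation}
\one_Y=\sum_{i\in I}\one_{P_i}-\sum_{j\in J}\one_{P_j}.
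\end{equation}
All these tiles avoid $\Omega$, and $P_j$ is standard for every $j\in J$.
\end{lemma}

\begin{proof}
All tiles in this proof have rank $r$, unless stated otherwise. Let $T$ be a standard tile and let $P\subseteq F$ be any tile. Counting the products $xy$ with $x\in P$ and $y\in T$ in two ways gives
\begin{equation}\label{eq:grid}
\sum_{y\in T}\one_{yP}=\sum_{x\in P\setminus\{0\}}\one_{xT}+k\,\one_P(0)\,\one_0.
\end{equation}
Taking for $P$ a translate of $T$ through $0$, we express $k\one_0$ as a combination of tiles of length at most $2k-1$. By transitivity, the same holds for $k\one_x$ for every $x\in\PP$.

Next take a standard tile of rank $r+1$ and two distinct points $x_0,y_0$ of it. It is a projective space over $\F_q$ whose hyperplanes are tiles of rank $r$. A point lies on $k=[r]$ hyperplanes, and two points lie on $[r-1]$. The sum of the hyperplanes through $x_0$ minus the sum of those through $y_0$ is thus $q^{r-1}(\one_{x_0}-\one_{y_0})$. Since $q\cdot q^{r-1}-(q-1)k=1$, the function $\one_{x_0}-\one_{y_0}$ is a combination of tiles of length at most
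\[
2qk+2(q-1)(2k-1)<6qk.
\]

Given distinct $x,y\notin\Omega$, apply a uniformly random projectivity with $x_0\mapsto x$ and $y_0\mapsto y$. Every other point has a uniformly random image in $\PP\setminus\{x,y\}$, and $6qk^2|\Omega|<Q-1$. Hence $\one_x-\one_y$ is a combination, of length less than $6qk$, of tiles that avoid $\Omega$. In particular there is a tile $P_0$ that avoids $\Omega$. The function $\one_Y-(|Y|/k)\one_{P_0}$ is a sum of $|Y|$ differences $\one_x-\one_y$ with $x,y\notin\Omega$. So $\one_Y$ is a combination, of length at most $6qk|Y|$, of tiles that avoid $\Omega$.

It remains to make the tiles with negative sign standard. Choose $\beta\in F$ such that $w_xf(\beta)\notin Z$ for every $f\in\mF^*$ and every point $x$ of such a tile. This excludes at most $6qk^3|Y|\cdot nq^z<Q$ values. With $T=T(\beta)$, identity~\eqref{eq:grid} lets us replace each term $-\one_P$ by
\[
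\sum_{y\in T\setminus\{1\}}\one_{yP}-\sum_{x\in P}\one_{xT}.
\]
The new tiles avoid $\Omega$, the tiles $xT$ are standard, and the length grows by a factor less than $2k$.
\end{proof}

The tiles in~\eqref{eq:relation} may overlap heavily. The next lemma removes the overlaps. It is modelled on the splitting and elimination steps used for designs~\cite{Kee,KSS}.

\begin{lemma}\label{lem:absorb}
Let $Y$ be a sparse set with $k\mid|Y|$ and $|Y|\le R^6/2$. There is a set $G$, disjoint from $Y$, such that:
\begin{enumerate}[(i)]
\item $G\cup Y$ is sparse and has at most $R^{13}$ points;
\item $G$ is a disjoint union of tiles of rank $r$;
\item $G\cup Y$ is a disjoint union of standard tiles of rank $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the relation~\eqref{eq:relation}. At each point $x$, match the indices $j\in J$ with $x\in P_j$ to distinct indices $i\in I$ with $x\in P_i$. If $x\in Y$, exactly one such $i$ remains unmatched, and we call it $i(x)$. Otherwise none remains. Let $\mT$ be the set of matched triples $(x,i,j)$.

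Choose $\beta_\ell\in F$ independently and uniformly for $\ell\in I\cup J$. Consider the following list of points:
\[
\begin{array}{lll}
\text{type 0:}& x, & x\in Y;\\[2pt]
\text{type 1:}& x\,f(\beta_\ell)^{q-1}, & \ell\in I\cup J,\ x\in P_\ell,\ f\in\mF^*;\\[2pt]
\text{type 2:}& x\,\big(f(\beta_i)g(\beta_j)\big)^{q-1},\qquad & (x,i,j)\in\mT,\ f,g\in\mF^*.
\end{array}
\]
The list has at most $|Y|+(|I|+|J|)k^3\le(1+12qk^5)|Y|\le R^{13}$ entries. Each entry has the form $c\,\Phi^{q-1}$ with $c\in D$, where $\Phi$ is $w_x$, $w_xf(\beta_\ell)$ or $w_xf(\beta_i)g(\beta_j)$. We regard $\Phi$ as a polynomial in the $\beta_\ell$, of degree less than $2n$.

We claim that each of the following polynomials is either nonconstant or a constant outside $Z$: every $\Phi$, and every $\Phi-\alpha\Phi'$, where $\alpha\in\F_q^*$ and $\Phi,\Phi'$ come from different entries with the same $c$. For $\Phi$ itself, and for two entries of type~0, this holds because $Y$ is sparse. In the remaining cases suppose that $\Phi-\alpha\Phi'$ is constant. Then $\Phi$ and $\alpha\Phi'$ have the same variables and the same term of highest degree. As the members of $\mF^*$ are monic, $w_x=\alpha w_{x'}$, whence $x=x'$ and $\alpha=1$. For type~1, the constant is $w_x(f-f')$ with $f\ne f'$. It is a nonzero $\F_q$-multiple of $w_x$, and so lies outside $Z$ because $x\notin\Omega$. For type~2, the leading coefficients with respect to $\beta_j$ and to $\beta_i$ give $f=f'$ and $g=g'$, so the entries are not different. This proves the claim.

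There are at most $qR^{26}$ such polynomials. By the Schwartz--Zippel lemma, each takes a value in $Z$ with probability at most $2nq^z/Q$. Since $2nq^{z+1}R^{26}\le R^{30}<Q$, we can choose the $\beta_\ell$ so that none does. Then the entries of the list are distinct points and form a sparse set, and every $T(\beta_\ell)$ is a standard tile of rank $r$. Let $G$ consist of the points of types~1 and~2. This gives (i).

For (ii), use the tiles
\[
f(\beta_i)^{q-1}P_i\quad(i\in I,\ f\in\mF^*),\qquad
x\,g(\beta_j)^{q-1}\,T(\beta_i)\quad((x,i,j)\in\mT,\ g\in\mF^*).
\]
The first family partitions the points of type~1 with $\ell\in I$. The second partitions the points of type~1 with $\ell\in J$ together with those of type~2.

For (iii), use the standard tiles
\[
\begin{gathered}
g(\beta_j)^{q-1}P_j\quad(j\in J,\ g\in\mF^*),\qquad
x\,f(\beta_i)^{q-1}\,T(\beta_j)\quad((x,i,j)\in\mT,\ f\in\mF^*),\\
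x\,T(\beta_{i(x)})\quad(x\in Y).
\end{gathered}
\]
The first family partitions the points of type~1 with $\ell\in J$. The second partitions the points of type~2 together with those of type~1 for which $\ell\in I$ is matched at $x$. The third partitions the remaining points of type~1 together with $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tiling}]
For $a\ne r$ write $t_a=kq^zs_a+t'_a$ with $0\le t'_a<kq^z$. We first choose some \emph{initial tiles}. For each $x\in\Omega$ we take a tile of rank $r$ that meets $\Omega$ exactly in $x$, and for each $a\ne r$ we take $t'_a$ tiles of rank $a$ that avoid $\Omega$. We require that the initial tiles be pairwise disjoint, and that the set $Y$ of their points outside $\Omega$ be sparse. Note that $|Y|\le R^4+(n-1)R^5\le R^6/2$.

These tiles can be chosen one at a time. Apply a uniformly random projectivity to a fixed tile of the required rank, conditioned, in the first case, on sending a given point of the tile to $x$. Any other point of the tile has a uniform image in a set of at least $Q$ points, and any two have a uniform pair of distinct images in that set. The probability that a new point lies in $\Omega$, or is parallel to an earlier point or to another new point, is at most
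\[
R\cdot\frac{R^3+q^zR^6/2}{Q}+\frac{R^2q^z}{Q-1}<1.
\]

Counting the points of the initial tiles modulo $k$ gives
\[
|\Omega|+|Y|\equiv\sum_{a\ne r}t'_a[a]\equiv\sum_at_a[a]=Q+1.
\]
Hence $|Y|\equiv Q-q^z=q^z(M^2-1)\equiv0\pmod k$. Let $G$ be given by Lemma~\ref{lem:absorb}, and apply Lemma~\ref{lem:complete} to $X=G\cup Y$. The initial tiles partition $\Omega\cup Y$, the tiles from Lemma~\ref{lem:absorb}(ii) partition $G$, and the tiles from Lemma~\ref{lem:complete} partition the rest of $\PP$. This partition has $t_a$ tiles of rank $a$ for every $a\ne r$. Counting points shows that it has $t_r$ tiles of rank $r$.
\end{proof}

\subsection{The case $q=2$}

For $q=2$ the standard tiles are the sets $U\setminus\{0\}$. Since translations are projectivities, every affine subspace of $F$ of dimension $a\ge1$ becomes a tile of rank $a$ when any one point is deleted. The codes of~\cite[Theorem~7.5]{NSZ} arise in this way from a hyperplane and its complement. We use smaller subspaces and pack the deleted points again.

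\begin{theorem}\label{thm:binary}
Let $q=2$, let $n_1,\dots,n_t\le m$ be positive integers, and suppose that $\sum_i(2^{n_i}-1)\le2^m+1$. If $n_1=\dots=n_t$, or if $t+1<2^{\min_in_i}$, then $\PP$ contains pairwise disjoint tiles of ranks $n_1,\dots,n_t$.
\end{theorem}

\begin{proof}
Suppose first that all $n_i$ equal $n$. If $n\le2$, every set of $2^n-1$ points is a tile, by $3$-transitivity. Let $n\ge3$. Write a subspace of $F$ of dimension at least $n$ as $U\oplus U'$ with $\dim U=n$. The tiles $u'+(U\setminus\{0\})$, for $u'\in U'$, partition the complement of $U'$ in it. Start with $F$ and repeat the step inside $U'$ until the dimension drops below $n$. At most $2^{n-1}+1<2^n-1$ points of $\PP$ remain uncovered, so we have found $\lfloor(2^m+1)/(2^n-1)\rfloor\ge t$ tiles.

In the second case put $a=\min_in_i$. Then $\sum_i2^{n_i}\le2^m+1+t<2^m+2^a$. The sum and $2^m$ are multiples of $2^a$, so $\sum_i2^{n_i}\le2^m$. Choosing cosets of the members of a fixed complete flag, in order of decreasing dimension, gives non-intersecting affine subspaces of dimensions $n_1,\dots,n_t$. Delete one point from each.
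\end{proof}

\section{Applications to MSRD Codes}\label{sec:5}

\subsection{Blocks with the same number of columns}

\begin{theorem}\label{thm:main}
Let $\bfm=(m,\dots,m)$ and $n_1+\dots+n_t\ge3$. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $m\ge32\max_in_i$;
\item $q=2$ and $n_1=\dots=n_t$;
\item $q=2$ and $t+1<2^{\min_in_i}$.
\end{enumerate}
Then the following statements are equivalent:
\begin{enumerate}[(i)]
\item there is a (possibly nonlinear) MSRD code of distance three;
\item the Ratio-Type bound does not exclude one, that is, $\RT\ge|V|/Q^2$;
\item $\sum_i[n_i]\le q^m+1$;
\item there is an $\F_{q^m}$-linear MSRD code of distance three.
\end{enumerate}
When they hold, $A_q(\bfn,\bfm,3)=\RT$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:RT} gives (i)$\Rightarrow$(ii), and Lemma~\ref{lem:RT} gives (ii)$\Rightarrow$(iii). Theorems~\ref{thm:tiling} and~\ref{thm:binary}, with Lemma~\ref{lem:code}, give (iii)$\Rightarrow$(iv), and (iv)$\Rightarrow$(i) is clear. Finally, (i) and Lemma~\ref{lem:RT} give $|V|/Q^2=A_q(\bfn,\bfm,3)\le\RT\le|V|/Q^2$.
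\end{proof}

\begin{remark}
The parity-check matrices of our codes generate MSRD codes of dimension two over $\F_{q^m}$, which are one-weight codes when the tiles partition $\PP$; see~\cite{NSZ,AZ}. So for $m\ge32\max_in_i$, two-dimensional one-weight MSRD codes exist for every $\bfn$ with $\sum_i[n_i]=q^m+1$.
\end{remark}

The binary construction also applies to square blocks, where MSRD codes with many blocks do not exist.

\begin{corollary}\label{cor:square}
Let $q=2$ and $\bfn=\bfm=(n,\dots,n)$ with $tn\ge3$. Then
\[
\frac{\RT}{16t}\le A_2(\bfn,\bfm,3)\le\RT.
\]
\end{corollary}

\begin{proof}
Put $m'=n+\lceil\log_2t\rceil$. By Theorem~\ref{thm:main} there is a linear code of distance three and index $4^{m'}\le4t^24^n$ in the space of $t$ blocks of size $n\times m'$. Its words whose last $m'-n$ columns vanish in every block form a code in $V$ of size at least $|V|/(4t^24^n)$. On the other hand, $\RT\le|V|/(t(2^n-1)^2)\le4|V|/(t4^n)$.
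\end{proof}

\subsection{Blocks with different numbers of columns}

We now append $v\ge1$ small blocks to $u$ blocks with $m$ columns. We assume that $n_1+\dots+n_u\ge2$ and that $\PP$ contains pairwise disjoint tiles of ranks $n_1,\dots,n_u$. The latter holds if $u=1$, and whenever Theorem~\ref{thm:tiling} or~\ref{thm:binary} applies. Let $s=Q+1-\sum_{i\le u}[n_i]$ be the number of uncovered points.

\begin{remark}
If the small blocks have size $1\times1$, then Lemma~\ref{lem:code} gives an MSRD code of distance three for all $v\le s[m]$, and the Sphere-Packing bound excludes larger $v$. For $u=1$ this reads $t\le1+(Q+1-[n_1])[m]$, which is the bound of~\cite[Theorem~32]{AKR} for $n_1\ge2$. That bound is therefore sharp.
\end{remark}

For blocks of size $1\times2$, the Sphere-Packing bound no longer gives the right answer, but the eigenvalue bound does.

\begin{theorem}\label{thm:mixed}
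In the setting above, let $q=2$ and $m\ge3$, and let the $v$ small blocks have size $1\times2$. If $m$ is odd, assume that $s\ne2$. Put $\eta=s(Q-1)-3v$. Then the following statements are equivalent:
\begin{enumerate}[(i)]
\item there is a (possibly nonlinear) MSRD code of distance three;
\item $\RT\ge|V|/Q^2$;
\item $\eta=0$ or $\eta\ge3$;
\item there is an $\F_2$-linear MSRD code of distance three.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (ii)$\Rightarrow$(iii) and (iii)$\Rightarrow$(iv) need proof. We have $\delta=Q^2-1-\eta$, so $\eta<0$ gives $\RT\le|V|/(\delta+1)<|V|/Q^2$. By~\eqref{eq:evals}, all eigenvalues are congruent to $\delta$ modulo $4$. We may thus take $(a,b)=(-2,2)$ if $\eta=1$, and $(a,b)=(-3,1)$ if $\eta=2$. In both cases
\[
\RT\le\frac{|V|}{Q^2}\cdot\frac{Q^2-6}{Q^2-4}<\frac{|V|}{Q^2}.
\]
This proves (ii)$\Rightarrow$(iii).

Now assume (iii). The set $\Lambda$ of Lemma~\ref{lem:code} is the union of $s$ pairwise complementary $m$-dimensional subspaces of $F^2$, which we call components. Call the set of three nonzero vectors of a $2$-dimensional subspace a \emph{line}. It suffices to pack lines into $\Lambda$ so that $0$, $4$ or $5$ nonzero vectors remain, according to the residue of $s(Q-1)$ modulo $3$. Indeed, by (iii) such a packing has at least $v$ lines.

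If $m$ is even, each component is partitioned by lines. Let $m$ be odd, so that $Q-1\equiv1\pmod3$. Given three components $C_1,C_2,C_3$, every $x\in C_1$ is uniquely $x_2+x_3$ with $x_2\in C_2$ and $x_3\in C_3$. The maps $x\mapsto x_2$ and $x\mapsto x_3$ are isomorphisms, and the lines $\{x,x_2,x_3\}$ with $x\ne0$ partition the three components. We are thus left with zero, one or five components.

By Lemma~\ref{lem:lift}(ii), lines partition the complement of any $3$-dimensional subspace of a component. For a single component, one more line inside that subspace leaves four vectors.

For five components $C_1,\dots,C_5$, choose $Z_1=\langle e_1,e_2,e_3\rangle\subseteq C_1$ of dimension $3$. Let $Z_2,Z_3$ be its images under the isomorphisms given by $C_1,C_2,C_3$, and let $Z_4,Z_5$ be its images under those given by $C_1,C_4,C_5$. Partition every $C_i\setminus Z_i$ by lines. Add the lines $\{x,x_2,x_3\}$ for $x\in\{e_1,e_2,e_3\}$, and the lines $\{x,x_4,x_5\}$ for $x\in\{e_1+e_2,\,e_1+e_3,\,e_1+e_2+e_3\}$. They cover six vectors of $Z_1$ and a basis of each other $Z_i$. The pairwise sums of such a basis form a further line, which we add. Exactly one nonzero vector remains in each $Z_i$.
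\end{proof}

For example, let $q=2$, $\bfn=(n,1,\dots,1)$ and $\bfm=(m,2,\dots,2)$, where $3\le n<m$ are both odd. Then $s=2^m-2^n+2\equiv2\pmod3$, and the largest number of small blocks in an MSRD code of distance three is $(s(2^m-1)-5)/3$. The Sphere-Packing bound would allow one more block, which the eigenvalue bound excludes.

\subsection{Comparison with Known Constructions}

Consider equal blocks of size $n\times m$, and let $\rho$ be the remainder of $m$ modulo $n$. For $m\ge32n$, and for $q=2$ and all $m\ge n$, Theorem~\ref{thm:main} shows that the right-hand side of~\eqref{eq:intro}, rounded down, is the maximum number of blocks, provided that this number of blocks has at least three rows in total.

N\u{a}stase and Sissokho~\cite{NS} proved that, for $m\ge2n$ and $n>[\rho]$, a largest partial spread of $n$-dimensional subspaces of $\F_q^m$ has $(q^m-q^{n+\rho})/(q^n-1)+1$ members. The construction of~\cite{MP22} then gives at least $(q-1)(q^\rho-1)$ blocks fewer than~\eqref{eq:intro} allows. For $m<2n$ a partial spread has a single member. Table~\ref{tab} lists some binary cases.

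\begin{table}[ht]
\centering
\begin{tabular}{|cc|c|c|}
\hline
$n$&$m$&from partial spreads&maximum (Theorem~\ref{thm:main})\\
\hline
3&7&17&18\\
4&10&65&68\\
4&7&1&8\\
10&19&1&512\\
\hline
\end{tabular}
\caption{Number of $n\times m$ blocks in binary MSRD codes of distance three. In the last two rows, the codes of~\cite{NSZ} give two blocks.}
\label{tab}
\end{table}

We have not optimized the constant $32$. For $q>2$ we do not know how far it can be lowered, and our constructions do not address minimum distance four or more.

\end{document}
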